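# Sharp Size Bounds for Relaxations Beyond Arc-Based Discretization in Continuous-Time Service Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact algorithms for the *continuous-time service network design problem* obtain lower bounds from an integer program on small time-expanded networks. The recent arc-based relaxation builds these networks by grouping the dispatch times on each arc into intervals. We determine how much smaller the same program can be if times may be grouped arbitrarily and each commodity may use any network that represents all of its timed paths. Suppose such a relaxation has $N$ transport arcs. If it aggregates the fully time-expanded networks, an arc-based relaxation of size $O(N^2)$ is at least as strong, and this is best possible. In general, if all routes have at most $L\ge2$ arcs and $m=\lfloor L/2\rfloor$, size $O(N^m/\log^{m-1}N)$ suffices for a fixed number of commodities and fixed out-degree. We construct instances that attain this bound for every $L\ge4$. For growing even $L$, they have tight relaxations of size $O(L^4)$, while every tight arc-based relaxation has size at least $2^{L/2}-2L$. On instances with longer routes, polynomial separations of any degree persist even if the arc-based bound only has to be within a fixed factor of the optimum.

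**Keywords:** service network design, dynamic discretization discovery, arc-based discretization, relaxation size

## 1 Introduction

A carrier that consolidates freight must choose a route for each shipment and the times at which its vehicles leave. Models with a copy of every terminal for every point in time become too large at fine resolutions. Exact algorithms therefore follow the dynamic discretization discovery framework of Boland et al. (2017). They compute a lower bound on coarse time-expanded networks and refine the networks until the bound is tight.

The relaxation of Helber (2026) gives each commodity its own network and links the commodities only through a partition of time into intervals on each arc. It has the earlier relaxations as special cases, and it can have linear size where they need quadratic size. Helber derives it from two requirements. Every timed path of a commodity must be represented, and commodities that share a timed arc must still share one in the relaxation. Neither requirement mentions intervals, which raises the question of whether further savings are available.

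We answer this question for *class-based relaxations*. They use the same integer program, with an arbitrary partition of the dispatch times on each arc and arbitrary commodity networks that meet the two requirements. Size is measured as in Helber (2026), by the number of commodity-specific transport arcs. Our contributions are as follows:

- Every aggregation of the fully time-expanded networks of size $N$ is dominated by an arc-based relaxation with at most $2N$ time points and size at most $3N^2$ (Theorem 1). Quadratic size can be necessary.
- If routes have at most $2m+1$ arcs, every class-based relaxation of size $N\ge4$ is dominated by an arc-based one of size at most $6|\mathcal K|\Delta N^m/\log^{m-1}N$ (Theorem 2). Here $\mathcal K$ is the set of commodities and $\Delta$ is the largest out-degree in their subnetworks. Thus, for routes with at most three arcs, intervals lose at most a factor $6|\mathcal K|\Delta$.
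- For every $m\ge2$, this bound is attained up to a factor depending only on $m$, including its logarithmic term (Theorem 3). For growing $m$, the same instances separate class-based from arc-based relaxations exponentially.
- With longer routes, separations of every polynomial degree survive any fixed optimality tolerance (Theorem 4).

Section 2 reviews earlier work and Section 3 states the problem. Section 4 proves the limits on what class-based relaxations can gain, Section 5 constructs the examples, and Section 6 concludes.

## 2 Related Work

Boland et al. (2017) discretize time at nodes. Marshall et al. (2021) interpret timed nodes as intervals and observe that cyclic consolidations inflate the discretization. Van Dyk and Koenemann (2024) give separate discretizations to groups of outgoing arcs, and Shu et al. (2025) improve initialization and refinement. The closest work is Helber (2026), whose Appendix B reproduces earlier relaxations with arc-based ones and whose Appendix F gives the quadratic separation mentioned above. Wüllner and Helber (2026) and Helber et al. (2026) study smallest discretizations that remove given conflicts, a problem the former show to be NP-hard. All of these works group times into intervals. We know of no earlier bound on what this restriction costs.

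Merging states of an expanded network is the subject of state-space relaxation (Christofides et al. 1981) and of iterative aggregation (Clautiaux et al. 2017); see also de Lima et al. (2022). Formulations without a time expansion, such as that of Hewitt and Lehuédé (2023), lie outside our model.

Our proofs borrow several standard ideas. We read a commodity network as a nondeterministic automaton and apply the subset construction of Rabin and Scott (1959). We join prefixes and suffixes in the middle of a route, as in bidirectional labeling (Righini and Salani 2006). Certifying that two numbers differ by guessing one bit is a textbook protocol (Kushilevitz and Nisan 1997). Lemma 4 is an elementary relative of bounds for strings that contain all permutations (Kleitman and Kwiatkowski 1976).

## 3 Problem Description

Intervals contain only integers, $[n]=[1,n]$, and logarithms have base 2. We use the problem with restricted routes (SND-RR) of Van Dyk and Koenemann (2024).

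Each arc $a$ of a *flat-network* $(\mathcal V,\mathcal A)$ has an integer transit time $\tau_a\ge1$, a vehicle capacity $u_a>0$, and a cost $f_a\ge0$ per vehicle. Each commodity $k\in\mathcal K$ has a quantity $q^k>0$, a subnetwork $\mathcal G^k=(\mathcal V^k,\mathcal A^k)$, and flow costs $c^k_a\ge0$. It travels from $o^k$ to $d^k\ne o^k$ and has an integer release time $r^k$ and deadline $\ell^k$.

A *route* of $k$ is an $o^k$-$d^k$-walk $a_1,\dots,a_n$ in $\mathcal G^k$. An instance has *at most $L$ legs* if no route has more than $L$ arcs. A *trajectory* is a sequence of dispatches $(a_i,t_i)$ along a route, at integer times with
$$t_1\ge r^k,\qquad t_i+\tau_{a_i}\le t_{i+1},\qquad t_n+\tau_{a_n}\le\ell^k.$$
Let $\underline t_{kv}$ and $\bar t_{kv}$ be the earliest and latest times at which a trajectory of $k$ can be at $v$. The times at which $k$ can be dispatched on $a=(u,v)\in\mathcal A^k$ form the *window* $J_{ka}=[\underline t_{ku},\bar t_{kv}-\tau_a]$. We assume that all windows are nonempty.

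One cost function serves for the problem and all its relaxations. Suppose each commodity $k$ is assigned a sequence $w^k$ of pairs $(a,\gamma)$. Let $Q(a,\gamma)$ be the total quantity assigned to a pair, counted with multiplicity. The cost is
$$\sum_{k\in\mathcal K}\ \sum_{(a,\gamma)\text{ in }w^k}c^k_a+\sum_{(a,\gamma)}f_a\left\lceil\frac{Q(a,\gamma)}{u_a}\right\rceil. \tag{1}$$
Merging pairs that have the same arc never increases (1). SND-RR asks for one trajectory per commodity minimizing (1), and OPT denotes the minimum. A relaxation is *tight* if its value is OPT.

### 3.1 Running Example

We call an instance *uniform with horizon $H$* if all transit times, quantities, and release times are 1, all deadlines are $H$, all flow costs are 0, and all capacities are $|\mathcal K|$.

Our running example has the cyclic conflict discussed in Section 4.4 of Helber (2026). It is the uniform instance on the directed cycle $v_1,v_2,v_3,v_4$ with $f_a=1$ and $H\ge7$. There are two commodities, restricted to the paths $(v_1,v_2,v_3,v_4)$ and $(v_3,v_4,v_1,v_2)$. They traverse their two common arcs in opposite orders, so they cannot share a vehicle on both. Hence $\mathrm{OPT}\ge5$.

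### 3.2 The Arc-Based Relaxation

A *discretization* $\mathcal T$ consists of a finite set $T_a$ of time points for each arc, and $|\mathcal T|=\sum_a|T_a|$. The dispatch times of $a$ are partitioned into intervals, with a new interval starting at each time point. So for every interval $I$ of $a$ and every $t\in T_a$,
$$\max I\ge t\iff\min I\ge t. \tag{2}$$
An *interval sequence* of $k$ is a sequence $(a_i,I_i)$ along a route in which each $I_i$ is an interval of $a_i$ that meets $J_{ka_i}$, and
$$\min(I_i\cap J_{ka_i})+\tau_{a_i}\le\max(I_{i+1}\cap J_{ka_{i+1}}). \tag{3}$$
The value $z(\mathcal T)$ is the minimum of (1) over one interval sequence per commodity.

Helber's relaxation also has a discretization at the nodes. By Proposition 3 and Theorem 1 of Helber (2026), it can be chosen so that exactly the interval sequences are permitted, and every other choice permits at least these. Thus $z(\mathcal T)$ is the best bound available for the given arc intervals.

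The *size* of the relaxation is the number of triples $(k,a,I)$ with $a\in\mathcal A^k$ and $I\cap J_{ka}\neq\emptyset$. It is at most
$$\sum_{k}|\mathcal A^k|+|\mathcal K|\,|\mathcal T|. \tag{4}$$

## 4 Class-Based Relaxations

### 4.1 Formal Description

**Definition 1** (Class-based relaxation). *A class-based relaxation $R$ assigns a class $\chi_a(t)$ to every time $t$ on every arc $a$. A pair $(a,\gamma)$ of an arc and a class is a letter, and the word of a trajectory is the sequence of letters $(a_i,\chi_{a_i}(t_i))$.*

*For each commodity, $R$ has a finite directed multigraph $B^k$ with a source and a sink. Each arc of $B^k$ is either a transport arc, labeled with a letter $(a,\gamma)$ with $a\in\mathcal A^k$, or an unlabeled holding arc. The network accepts a word if it is the sequence of labels on some source-sink walk. We require that $B^k$ accepts the word of every trajectory of $k$.*

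The value $z(R)$ is the minimum of (1) over one accepted word per commodity. This is the value of Helber's integer program on the networks $B^k$, which has a unit flow for each commodity and an integer vehicle variable for each letter. Since passing from times to classes merges pairs, $z(R)\le\mathrm{OPT}$.

The *size* $N$ of $R$ is the total number of transport arcs. Every arc of $\mathcal A^k$ occurs in a trajectory, so $N\ge\sum_k|\mathcal A^k|\ge|\mathcal K|$. Arc-based relaxations are class-based, with the intervals as classes.

Both of our upper bounds replace each interval by the class of its left endpoint.

**Lemma 1.** *Let $R$ be a class-based relaxation, and let $\mathcal T$ satisfy $\min J_{ka}\in T_a$ for all $k$ and $a\in\mathcal A^k$. For an interval sequence $(a_i,I_i)_{i\in[n]}$ of $k$, write $h_i=\min I_i$ and $\alpha_i=(a_i,\chi_{a_i}(h_i))$. Then*
$$h_i\in J_{ka_i}\ \ (i\in[n])\qquad\text{and}\qquad h_i+\tau_{a_i}\le\max I_{i+1}\ \ (i<n). \tag{5}$$
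*If $B^k$ accepts $\alpha_1\cdots\alpha_n$ for every $k$ and every interval sequence of $k$, then $z(\mathcal T)\ge z(R)$.*

*Proof.* As $I_i$ meets $J_{ka_i}$, we have $h_i\le\max J_{ka_i}$ and $\max I_i\ge\min J_{ka_i}$. By (2), $h_i\ge\min J_{ka_i}$. The inequality in (5) follows from (3).

The map $(a,I)\mapsto(a,\chi_a(\min I))$ is the same for all commodities, so it only merges pairs. Under the hypothesis, it turns an optimal solution for $\mathcal T$ into a solution for $R$ of no larger cost. □

### 4.2 Comparison with Aggregations

For nodes of $B^k$, we write $x\Rightarrow y$ if $y$ can be reached from $x$ by zero or more holding arcs.

**Definition 2** (Aggregation). *A class-based relaxation is an aggregation if, for each $k$, there is a map $\pi$ from the timed nodes $(v,t)$ with $t\in[\underline t_{kv},\bar t_{kv}]$ to the nodes of $B^k$ such that:*

1. *$\pi(o^k,r^k)$ is the source and $\pi(d^k,\ell^k)$ is the sink;*
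2. *$\pi(v,t)\Rightarrow\pi(v,t')$ whenever $t\le t'$;*
3. *for each $a=(u,v)\in\mathcal A^k$ and $t\in J_{ka}$, some transport arc $\beta(a,t)$ with letter $(a,\chi_a(t))$ satisfies $\pi(u,t)\Rightarrow\operatorname{tail}\beta(a,t)$ and $\operatorname{head}\beta(a,t)\Rightarrow\pi(v,t+\tau_a)$.*

This covers any merging of timed nodes and timed copies of an arc, whether or not the merged times are consecutive. Arc-based relaxations are aggregations: map each timed node and timed arc to the interval containing it. They remain aggregations when dominated arc copies are replaced as in Section 5.1 of Helber (2026), since this merges two classes and preserves the third condition.

**Theorem 1.** *For every aggregation $R$ of size $N$, there is a discretization $\mathcal T$ with $z(\mathcal T)\ge z(R)$ and $|\mathcal T|\le2N$. Its size is at most $3|\mathcal K|N\le3N^2$.*

*Proof.* Put all points $\min J_{ka}$ into $T_a$. For each transport arc $\beta$ of the form $\beta(a,t)$, let $\mu(\beta)$ be the largest $t$ with $\beta=\beta(a,t)$, and put $\mu(\beta)+1$ into $T_a$. This gives at most $2N$ time points, and (4) gives the size bound.

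Take an interval sequence of $k$, with the notation of Lemma 1. Let $\beta_i=\beta(a_i,h_i)$, and let $v_i$ be the head of $a_i$. Since $h_i\le\mu(\beta_i)$, (2) gives $\max I_i\le\mu(\beta_i)$. By (5), $h_i+\tau_{a_i}\le\mu(\beta_{i+1})$, and so
$$\operatorname{head}\beta_i\Rightarrow\pi(v_i,h_i+\tau_{a_i})\Rightarrow\pi(v_i,\mu(\beta_{i+1}))\Rightarrow\operatorname{tail}\beta_{i+1}.$$
Likewise, the source reaches $\operatorname{tail}\beta_1$ through $\pi(o^k,h_1)$, and $\operatorname{head}\beta_n$ reaches the sink through $\pi(d^k,h_n+\tau_{a_n})$. Thus $\alpha_1\cdots\alpha_n$ is accepted, and Lemma 1 applies. □

Appendix A shows that quadratic size can be necessary, even on a path with three arcs.

### 4.3 Comparison with Arbitrary Networks

In a general network $B^k$, a node need not stand for any set of times. We therefore attach times to *sets* of nodes.

**Theorem 2.** *Consider an instance with at most $2m+1$ legs, where $m\ge1$, and let $\Delta$ be the largest out-degree in any $\mathcal G^k$. For every class-based relaxation $R$ of size $N\ge4$, there is a discretization $\mathcal T$ with*
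$$z(\mathcal T)\ge z(R)\qquad\text{and}\qquad|\mathcal T|\le5\Delta\,\frac{N^m}{\log^{m-1}N}.$$
*Its size is at most $6|\mathcal K|\Delta N^m/\log^{m-1}N$.*

*Proof.* We define the time points, count them, and then verify the hypothesis of Lemma 1.

*Time points.* Fix $k$. For a word $w$, let $S(w)$ be the set of nodes of $B^k$ reachable from the source by a walk with labels $w$. Let $U(w)$ be the set of nodes from which such a walk leads to the sink.

An *$i$-prefix* consists of the first $i$ dispatches of a trajectory. If it has word $w$ and ends at the flat node $v$, its *state* is $(v,S(w))$. Let $e_i(\sigma)$ be the earliest arrival time of an $i$-prefix with state $\sigma$.

An *$i$-suffix* consists of the last $i$ dispatches of a trajectory. If it has word $w$ and starts at $v$, its state is $(v,U(w))$. Let $\lambda_i(\sigma)$ be the latest first dispatch time of an $i$-suffix with state $\sigma$.

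For every $k$, put $\min J_{ka}$ into $T_a$ for all $a\in\mathcal A^k$. For every $i\in[m]$ and every state $\sigma$ of an $i$-prefix at $v$, add $e_i(\sigma)$ on all arcs of $\mathcal G^k$ leaving $v$. For every state $\sigma$ of an $i$-suffix at $v$, add $\lambda_i(\sigma)+1$ on the same arcs.

*Counting.* Let $M_i=N^i/\log^{i-1}N$. Then $M_1=N\ge4$ and $M_{i+1}\ge2M_i$. Let $D^k_i$ be the number of states of $i$-prefixes of $k$. We show by induction that $\sum_kD_i^k\le M_i$.

The state of a 1-prefix is determined by its letter, so $\sum_kD^k_1\le N$. For $i\ge2$, consider the $i$-prefixes whose last letter is $\alpha$. Let $n_\alpha\ge1$ be the number of arcs of $B^k$ labeled $\alpha$. The state of such a prefix is determined by the state $(v,S)$ of its first $i-1$ dispatches. It is also determined by the set of arcs labeled $\alpha$ whose tail lies in $S$. Hence
$$D_i^k\le\sum_\alpha\min\{M_{i-1},2^{n_\alpha}\}.$$

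For real $M\ge4$ and integer $n\ge1$, we have $\min\{M,2^n\}\le nM/\log M$. This is immediate if $n\ge\log M$. Otherwise it holds because $2^x/x$ increases for $x\ge2$ and has the same value at 1 and 2. The numbers $n_\alpha$ sum to at most $N$ over all commodities and letters, so
$$\sum_kD_i^k\le\frac{NM_{i-1}}{\log M_{i-1}}\le M_i.$$
The same count applies to suffixes. Therefore $|\mathcal T|\le N+2\Delta\sum_{i\le m}M_i\le5\Delta M_m$, and (4) gives the size bound.

*Acceptance.* Take an interval sequence of $k$ with $n\le2m+1$ arcs, with the notation of Lemma 1. Let $j=\lceil n/2\rceil$, so that $j-1\le m$ and $n-j\le m$.

For $i=1,\dots,j$, we construct an $(i-1)$-prefix $X_i$ with two properties: its word has the set $S(\alpha_1\cdots\alpha_{i-1})$, and $X_i$ followed by $(a_i,h_i)$ is a prefix. For $i=1$, the empty prefix works because $h_1\in J_{ka_1}$.

Given $X_i$ with $i<j$, let $\sigma$ be the state of $X_i$ followed by $(a_i,h_i)$. Its node set is $S(\alpha_1\cdots\alpha_i)$, and by (5),
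$$e_i(\sigma)\le h_i+\tau_{a_i}\le\max I_{i+1}.$$
Since $e_i(\sigma)\in T_{a_{i+1}}$, (2) gives $e_i(\sigma)\le h_{i+1}$. Let $X_{i+1}$ be an $i$-prefix with state $\sigma$ that attains $e_i(\sigma)$. It can be continued by $(a_{i+1},h_{i+1})$. The result is a prefix, since $h_{i+1}\in J_{ka_{i+1}}$ lets us finish along a quickest path.

Similarly, for $i=n,\dots,j$, we construct an $(n-i)$-suffix $Y_i$ whose word has the set $U(\alpha_{i+1}\cdots\alpha_n)$, such that $(a_i,h_i)$ followed by $Y_i$ is a suffix. We take $Y_n$ to be empty.

Given $Y_i$ with $i>j$, let $\sigma$ be the state of $(a_i,h_i)$ followed by $Y_i$, and let $\lambda=\lambda_{n-i+1}(\sigma)$. Then $h_i\le\lambda$. Since $n-i+1\le m$, we have $\lambda+1\in T_{a_i}$, so (2) and (5) give
$$h_{i-1}+\tau_{a_{i-1}}\le\max I_i\le\lambda.$$
Let $Y_{i-1}$ be an $(n-i+1)$-suffix with state $\sigma$ that attains $\lambda$. Placing $(a_{i-1},h_{i-1})$ before it gives a suffix, since $h_{i-1}\in J_{ka_{i-1}}$.

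Now $X_j,(a_j,h_j),Y_j$ is a trajectory, so its word is accepted. Thus some arc labeled $\alpha_j$ has its tail in $S(\alpha_1\cdots\alpha_{j-1})$ and its head in $U(\alpha_{j+1}\cdots\alpha_n)$. Hence $\alpha_1\cdots\alpha_n$ is accepted, and Lemma 1 applies. □

Implementations add an inequality that excludes routes whose total transit time exceeds $\ell^k-r^k$. With this inequality, the proof only needs the bound of $2m+1$ arcs on the remaining routes. The inequality does not affect our lower bounds, whose solutions all satisfy it.

## 5 Relaxation Size Examples

### 5.1 A Lower Bound for Intervals

The following lemma quantifies the inflation observed by Marshall et al. (2021) and Helber (2026).

**Lemma 2.** *In a uniform instance with horizon $H>2L$, choose for each commodity a simple route with at most $L$ arcs. Let $F_0$ be the sum of $f_a$ over the union of these routes. If $z(\mathcal T)>F_0$, then both $|\mathcal T|$ and the size of the arc-based relaxation are at least $H-2L$. Every aggregation with value above $F_0$ has size at least $(H-2L)/2$.*

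*Proof.* All windows along the chosen routes contain $[L,H-L]$. Suppose some $t\in[L+1,H-L]$ is not a time point of any arc in the union. Then each of these arcs has an interval containing both $t-1$ and $t$. These intervals satisfy (3) along every chosen route, and using them costs $F_0$.

So if $z(\mathcal T)>F_0$, each of the $H-2L$ values of $t$ is a time point of an arc in the union. It starts an interval that meets the window of a commodity using that arc. The last claim follows from Theorem 1. □

**Corollary 1.** *Every tight class-based relaxation of the running example has size at least $(H-6)/5$.*

*Proof.* Theorem 2 with $m=\Delta=1$ gives a tight discretization with at most $5N$ time points. Apply Lemma 2 with $L=3$ and $F_0=4$. □

The full time expansion of this example has size $6(H-3)$. So, for large $H$, no class-based relaxation improves on it by more than a constant factor. With four legs, this changes.

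### 5.2 Idea: One Digit per Arc

Let a route have four arcs whose classes record the hour, the minute, the minute, and the hour of dispatch. If the two hours agree, the whole trajectory lies within one hour, so the two minutes must increase. The route can thus detect an error of one minute, although no arc distinguishes all times.

The commodity network need not remember the first hour. It may accept whenever the hours differ, which one bit certifies, or whenever the minutes increase. We use other commodities to force the hours to agree.

### 5.3 A Construction Matching Theorem 2

**Theorem 3.** *Let $m\ge2$ and $p\ge1$ be integers. Let $b$ be the power of two with $2^p/(2p)<b\le2^p/p$, and suppose $H=2^pb^{m-1}>4m$. There is a uniform instance with horizon $H$, at most $2m$ legs, at most $4m^2$ commodities, and $\Delta=2$, whose flat-network and subnetworks depend only on $m$, such that:*

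1. *some tight class-based relaxation has size $N$ with $2^p\le N\le12m^42^p$, and has at most $4N$ holding arcs;*
2. *every tight arc-based relaxation has size at least $H-4m$, and every tight aggregation has size at least $(H-4m)/2$.*

We describe the instance and the relaxation before giving the proof.

**The instance.** By Bertrand's postulate, choose a prime $\nu$ with $2m<\nu<4m$. Let $s_j=(-1)^{j-1}j$ for $j\in[m]$. On the node set $\mathbb Z_\nu$, introduce the arcs $(v,v+s_j)$ of *type $j$*, each with cost 1. The steps $s_j$ are distinct and nonzero modulo $\nu$. So there are $\nu m$ distinct arcs, and those of each type form a single directed cycle.

For each $v\in\mathbb Z_\nu$ and $j\in[m]$, there is a commodity of *level $j$*. Its *main route* starts at $v$ and uses arcs of types
$$1,2,\dots,j,\ j,\dots,2,1.$$
This route is simple. The partial sums $x_0,\dots,x_j$ of the steps are $0,1,-1,2,-2,\dots$, which form a set of $j+1$ consecutive integers with $x_j$ at one end. The second half of the route visits their reflections $2x_j-x_i$. In total, the offsets are $2j+1\le\nu$ consecutive integers.

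Finally, add a *bypass* arc $(w^-,w^+)$ on two new nodes, with cost $\nu m+1$. Add arcs $(v,w^-)$ and $(w^+,v)$ of cost 0 for all $v\in\mathbb Z_\nu$. The subnetwork of $k$ consists of its main route and the path $(o^k,w^-,w^+,d^k)$. Sending all commodities together over the bypass shows that $\mathrm{OPT}\le\nu m+1$.

**The classes.** Note that $2\le b\le2^p$. Write each time in $[0,H-1]$ with $m$ digits, most significant first. The first digit has base $2^p$ and all others have base $b$. On an arc of type $j$, the class of a time is its $j$-th digit. All other arcs have a single class.

For a word on a main route of level $j$, denote the classes by $\gamma_1,\dots,\gamma_j,\gamma'_j,\dots,\gamma'_1$. We call the word *ordered* if $\gamma_j\le\gamma'_j$, with strict inequality required when $j=m$.

**Lemma 3.** *The word of a trajectory on a main route of level $j$ is ordered or satisfies $\gamma_i<\gamma_i'$ for some $i<j$.*

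*Proof.* Let the dispatch times be $t_1<\dots<t_j<t'_j<\dots<t'_1$. Suppose $\gamma_i\ge\gamma_i'$ for all $i<j$. We show by induction on $i\le j$ that $t_i$ and $t_i'$ agree in their first $i-1$ digits. This is trivial for $i=1$.

If it holds for $i$, then $t_i<t_i'$ implies $\gamma_i\le\gamma_i'$. For $i<j$ we obtain $\gamma_i=\gamma_i'$. So all times between $t_i$ and $t_i'$, including $t_{i+1}$ and $t'_{i+1}$, share their first $i$ digits.

For $i=j$ we obtain $\gamma_j\le\gamma_j'$. If $j=m$, equality would give $t_m=t'_m$, which is false. □

**The networks.** A *chain* for a part of a main route has one node for each flat node. Consecutive nodes are joined by one transport arc for each class of the corresponding flat arc.

An *order chain* is a chain in which the middle node of the route is replaced by a path of holding arcs $y_0\to y_1\to\cdots$, with one node for each class of type $j$. The incoming transport arc of class $\gamma$ ends at $y_\gamma$. The outgoing transport arc of class $\gamma'$ starts at $y_{\gamma'}$ if $j<m$. If $j=m$, it starts at $y_{\gamma'-1}$ and is omitted for $\gamma'=0$. Thus an order chain accepts exactly the ordered words.

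Each network $B^k$ contains a source-sink path of three transport arcs for the bypass route. For level 1, we add an order chain for the whole main route.

For level $j\ge2$, we add two complete binary trees whose nodes are the bit strings of length at most $p$. Their leaves are the classes of type 1, written with the most significant bit first. The *entry tree* has holding arcs directed toward its root, and the *exit tree* has holding arcs directed away from its root.

For each class $\gamma$ of type 1, a transport arc for the first flat arc leads from the source to leaf $\gamma$ of the entry tree. A transport arc for the last flat arc leads from leaf $\gamma$ of the exit tree to the sink. The trees are connected by the following chains for the inner $2j-2$ arcs of the route:

- One order chain runs from root to root.
- For each $i\in[2,j-1]$ and each of the $\log b$ bit positions, one chain runs from root to root. On the first arc of type $i$, it keeps only the classes with a 0 in that position. On the second, it keeps only those with a 1.
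- For each $\delta\in[p]$, there is one further chain. Holding arcs lead into it from all strings of length $\delta$ in the entry tree that end in 0. Holding arcs lead from its end to all strings of length $\delta$ in the exit tree that end in 1.

A word can pass through the chain for $\delta$ exactly if bit $\delta$ is 0 in $\gamma_1$ and 1 in $\gamma'_1$. Altogether, $B^k$ accepts the bypass word and precisely those words on the main route that satisfy
$$\text{the word is ordered, or for some }i<j\text{ some bit is 0 in }\gamma_i\text{ and 1 in }\gamma_i'. \tag{6}$$

*Proof of Theorem 3.* If $\gamma_i<\gamma_i'$, the leading bit in which they differ is 0 in $\gamma_i$ and 1 in $\gamma_i'$. By Lemma 3, the word of every trajectory is therefore accepted, and we have a class-based relaxation $R$.

*Size.* A commodity of level $j\ge2$ has at most $1+(j-2)p+p\le mp$ chains, each with at most $2mb$ transport arcs. Since $pb\le2^p$, it has at most
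$$3+2\cdot2^p+2m^22^p\le3m^22^p$$
transport arcs. The same bound holds for level 1. There are $\nu m\le4m^2$ commodities, which gives the upper bound on $N$.

Each commodity has at least $2\cdot2^p$ transport arcs. It has at most $7\cdot2^p$ holding arcs: at most $4\cdot2^p$ in the trees, $2\cdot2^p$ between trees and chains, and $2^p$ in the order chain. This gives the other two bounds in the first claim.

*Tightness.* Suppose $R$ has a solution of cost at most $\nu m$. It avoids the bypass, so every commodity takes its main route. Any two consecutive arcs of type $j$ are the middle arcs of a commodity of level $j$. In particular, all $\nu m$ typed arcs are used, so each is used with exactly one class.

We show by induction on $j$ that all arcs of type $j$ are used with the same class. Suppose this holds for all smaller types. Then every commodity of level $j$ has $\gamma_i=\gamma_i'$ for $i<j$, so by (6) its word is ordered. The classes are thus nondecreasing around the cycle of type $j$, and hence constant.

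For $j=m$, the same argument makes the classes strictly increasing around a cycle, which is a contradiction. Therefore $z(R)=\mathrm{OPT}=\nu m+1$. The second claim follows from Lemma 2 for the main routes, with $L=2m$ and $F_0=\nu m$. □

**Corollary 2.** *For every fixed $m\ge2$, there are instances with at most $2m$ legs, at most $4m^2$ commodities, and $\Delta=2$ that have tight class-based relaxations of arbitrarily large size $N$, while every tight arc-based relaxation has size $\Omega(N^m/\log^{m-1}N)$. Moreover, for every $m\ge5$, some instance with at most $2m$ legs has a tight class-based relaxation of size at most $24m^4$, while every tight arc-based relaxation has size at least $2^m-4m$.*

*Proof.* We have $H>2^{pm}/(2p)^{m-1}$, $2^p\ge N/(12m^4)$, and $p\le\log N$. Letting $p$ grow gives the first claim. For the second, take $p=1$, so that $b=2$ and $H=2^m$. □

The bypass only serves to make $R$ tight. Without it, every commodity has a designated path. The relaxation $R$ then still proves the bound $\nu m+1$, and an arc-based relaxation still needs size $H-4m$ to do so.

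### 5.4 Separation Under an Optimality Tolerance

In Theorem 3, small arc-based relaxations may miss the optimum by only one unit. Longer routes allow an arbitrarily large gap.

**Lemma 4.** *Any $\rho$ sets of at most $\rho-1$ integers each can be ordered so that no choice of one element from each set is strictly increasing.*

*Proof.* We use induction on $\rho$. The claim is clear if some set is empty, which includes the case $\rho=1$. Otherwise, put first a set whose minimum $\mu$ is largest. Delete all elements up to $\mu$ from the other sets, since a strictly increasing choice cannot use them. Each of these $\rho-1$ sets loses at least one element, so we can order them by induction. □

**Theorem 4.** *For all integers $m,g\ge1$, there are constants $C$ and $L$ with the following property. For every integer $b\ge2$ with $b^m>2L$, some uniform instance with horizon $b^m$, at most $C$ commodities, and at most $L$ legs has a tight class-based relaxation of size at most $Cb^2$. On this instance, every arc-based relaxation with value above $\mathrm{OPT}/g$ has size at least $b^m-2L$.*

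*Proof.* Let $\rho=2mg$. Let $W_{m+1}$ be the empty string. For $j\in[m]$, let
$$W_j=j\,W_{j+1}\,j\,W_{j+1}\cdots W_{j+1}\,j$$
contain $\rho$ symbols $j$. In each copy of $W_j$ within $W_1$, we call these $\rho$ positions a *group*. The string $W_1$ contains $\rho(\rho-1)^{j-1}\le\rho^m$ symbols $j$. Set $L=2|W_1|-1$.

*Instance.* For each type $j\in[m]$, take $2\rho^m$ *paid* arcs of cost 1, all pairwise node-disjoint. Add an arc of cost 0 from the head of each paid arc to the tail of every other paid arc. There is one commodity for every sequence of distinct paid arcs whose types spell $W_1$. Its main route traverses them in order, joined by arcs of cost 0. Add a bypass as before, now with cost $\rho^{m+1}$. Then $\mathrm{OPT}\le\rho^{m+1}$.

*Relaxation.* On a paid arc of type $j$, the class of a time is its $j$-th of $m$ digits in base $b$. All other arcs have a single class. The network $B^k$ accepts the bypass word, and it accepts a word on the main route if the classes increase strictly along some group.

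We use one branch for each group, whose nodes store the position on the route and the class last read in that group. A branch needs at most $b^2$ transport arcs per flat arc. The total size is therefore $O(b^2)$, with a constant depending only on $m$ and $g$.

To see that every trajectory on a main route is accepted, start with $W_1$. Suppose all dispatch times within some copy of $W_j$ share their first $j-1$ digits. Then the classes along its group are nondecreasing. If they increase strictly, the word is accepted. Otherwise, two consecutive dispatches of the group share $j$ digits. Their times differ, so $j<m$, and we continue with the copy of $W_{j+1}$ between them.

*Tightness.* Suppose a solution of the relaxation costs less than $\rho^{m+1}$. It avoids the bypass, and fewer than $\rho^m$ paid arcs are used with $\rho$ or more classes. So each type has at least $\rho^m$ arcs that are used with at most $\rho-1$ classes.

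Assign distinct such arcs to the positions of $W_1$, respecting types. Within each group, order them by Lemma 4 applied to their sets of used classes. The commodity with this sequence has no accepted word on its main route that consists of used letters. This is a contradiction, so the relaxation is tight and $\mathrm{OPT}=\rho^{m+1}$.

Finally, the paid arcs cost $2m\rho^m=\mathrm{OPT}/g$ in total, and Lemma 2 gives the last claim. □

## 6 Conclusions and Future Work

We determined how far the arc-based relaxation can be compressed without changing its integer program. Aggregating time in other ways saves at most a quadratic amount, and it can save that much. For arbitrary commodity networks, the worst-case saving is governed by route length. With a bounded number of commodities and bounded out-degree, intervals are optimal up to a constant factor for at most three legs. For $L\ge4$ legs, the sharp bound is $N^m/\log^{m-1}N$ with $m=\lfloor L/2\rfloor$.

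These results concern model size and not running time. Theorems 1 and 2 do not say that a given refinement rule finds the discretizations they provide. Our examples are artificial, and we have not studied whether digit classes help on practical instances. Additional valid inequalities, and assignments of times to classes that depend on the solution, are outside Definition 1.

It remains open whether useful non-interval classes can be discovered dynamically. It is also open whether an exponential separation persists under a fixed optimality tolerance.

## A A Quadratic Separation for Aggregations

**Proposition 1.** *For every $n\ge1$, some instance on a directed path with three arcs has a tight aggregation of size $9n$, while every tight arc-based relaxation has size at least $n^2$.*

*Proof.* Let the arcs be $a_1,a_2,a_3$, with fixed costs $1,0,1$, transit times 1, and capacities 2. All quantities are 1 and all flow costs are 0. For each $i\in[n]$, there are four commodities:

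| Commodity | Route | Release time | Deadline |
|---|---|---|---|
| $k_i$ | $a_1,a_2,a_3$ | $4i$ | $4i+4$ |
| $k_i'$ | $a_1$ | $4i+1$ | $4i+2$ |
| $k_i''$ | $a_3$ | $4i+2$ | $4i+3$ |
| $x_i$ | $a_2$ | $1$ | $4n+3$ |

Commodities with different indices have disjoint windows on $a_1$ and on $a_3$. Commodity $k_i$ can join $k_i'$ or $k_i''$, but not both. Hence $\mathrm{OPT}=3n$.

Use singleton classes on $a_1$ and $a_3$, and a single class on $a_2$. Keep the fully time-expanded networks of $k_i$, $k_i'$, and $k_i''$, which have 6, 1, and 1 transport arcs. Merge the network of $x_i$ into one transport arc. This aggregation has size $9n$, and it is tight because $a_2$ is free.

Now suppose that the times $4i+1$ and $4i+2$ lie in the same interval on $a_2$. Then (3) allows $k_i$ to use this interval between the interval of $k_i'$ and that of $k_i''$, which gives $z(\mathcal T)\le3n-1$. So a tight discretization has $4i+2\in T_{a_2}$ for all $i$. Each of the $n$ commodities $x_j$ then has at least $n$ transport arcs. □

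## References

Boland, N., M. Hewitt, L. Marshall, and M. Savelsbergh (2017). "The Continuous-Time Service Network Design Problem". In: *Operations Research* 65.5, pp. 1303–1321.

Christofides, N., A. Mingozzi, and P. Toth (1981). "State-space relaxation procedures for the computation of bounds to routing problems". In: *Networks* 11.2, pp. 145–164.

Clautiaux, F., S. Hanafi, R. Macedo, M.-E. Voge, and C. Alves (2017). "Iterative aggregation and disaggregation algorithm for pseudo-polynomial network flow models with side constraints". In: *European Journal of Operational Research* 258.2, pp. 467–477.

de Lima, V. L., C. Alves, F. Clautiaux, M. Iori, and J. M. Valério de Carvalho (2022). "Arc flow formulations based on dynamic programming: Theoretical foundations and applications". In: *European Journal of Operational Research* 296.1, pp. 3–21.

Helber, A. (2026). "Arc-Based Dynamic Discretization Discovery for Continuous-Time Service Network Design". Preprint, version of November 17, 2026.

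Helber, A., O. Bachtler, and T. Wüllner (2026). "Optimal Refinement in Dynamic Discretisation Discovery for Continuous-Time Service Network Design". arXiv:2609.39269.

Hewitt, M. and F. Lehuédé (2023). "New formulations for the Scheduled Service Network Design Problem". In: *Transportation Research Part B* 172, pp. 117–133.

Kleitman, D. J. and D. J. Kwiatkowski (1976). "A lower bound on the length of a sequence containing all permutations as subsequences". In: *Journal of Combinatorial Theory, Series A* 21.2, pp. 129–136.

Kushilevitz, E. and N. Nisan (1997). *Communication Complexity*. Cambridge University Press.

Marshall, L., N. Boland, M. Savelsbergh, and M. Hewitt (2021). "Interval-Based Dynamic Discretization Discovery for Solving the Continuous-Time Service Network Design Problem". In: *Transportation Science* 55.1, pp. 29–51.

Rabin, M. O. and D. Scott (1959). "Finite Automata and Their Decision Problems". In: *IBM Journal of Research and Development* 3.2, pp. 114–125.

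Righini, G. and M. Salani (2006). "Symmetry helps: Bounded bi-directional dynamic programming for the elementary shortest path problem with resource constraints". In: *Discrete Optimization* 3.3, pp. 255–273.

Shu, S., Z. Xu, and R. Baldacci (2025). "New Dynamic Discretization Discovery Strategies for Continuous-Time Service Network Design". Preprint, *Optimization Online*.

Van Dyk, M. and J. Koenemann (2024). "Sparse dynamic discretization discovery via arc-dependent time discretizations". In: *Computers & Operations Research* 169, p. 106715.

Wüllner, T. and A. Helber (2026). "Finding Minimal Discretizations in Dynamic Discretization Discovery for Continuous-Time Service Network Design". Preprint, *Optimization Online*.
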